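\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\bs}{\boldsymbol}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}

\title[Elliptic AMP in total variation]{Elliptic Approximate Message Passing in total variation, with an application to theoretical ecology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gueddari, Hachem and Najim proved that the empirical distribution of Approximate Message Passing (AMP) iterates on a Gaussian elliptic matrix converges to the Gaussian law given by Density Evolution. We describe the joint law of all $n$ coordinates, for a fixed number of iterations.

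The entries need not be Gaussian. We take i.i.d.\ pairs of reciprocal entries, with an exchangeable law, a bounded density (so that their correlation satisfies $|\rho|<1$) and a moment of order greater than four. The activation functions act componentwise and are only assumed measurable, with bounded Gaussian moments of every order and a non-degenerate Density Evolution, computed at finite $n$.

We prove that the law of the iterates and the law of $n$ independent Gaussian vectors are mutually contiguous. Any $o(n)$ coordinates are asymptotically independent and Gaussian in total variation. Two entry distributions with the same first three moments give arrays of iterates whose total variation distance tends to zero. For Gaussian matrices with $|\rho|=1$, contiguity fails from the second iteration on, but the statement about $o(n)$ prescribed coordinates remains true. We apply the results to a discrete-time Lotka--Volterra system with an extinction threshold.
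\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) algorithms alternate multiplications by a large random matrix with componentwise non-linear maps. Their iterates are often described as behaving like vectors with independent Gaussian coordinates. The classical theorems \cite{Bol14,BM11} justify this for empirical averages, and Gueddari, Hachem and Najim \cite{GHN24} extended them to Gaussian elliptic matrices. In this article we determine how far the description holds for arbitrary events.

\subsection*{A primer on elliptic AMP}
Let $A=X/\sqrt n$ be an $n\times n$ matrix. The pairs $(X_{ij},X_{ji})$, $i<j$, are independent and centered, with unit variances and correlation $\rho$. In the Gaussian elliptic model these pairs are Gaussian, and the diagonal entries are independent $\cN(0,1+\rho)$ variables. The algorithm of \cite{GHN24} is
\begin{equation}\label{eq:GHN}
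\bs u^{t+1}=A\,h_t(\bs u^t,B)-\rho\,\av{\partial_1h_t(\bs u^t,B)}\,h_{t-1}(\bs u^{t-1},B),
\end{equation}
where $B$ is a matrix of parameters, the $h_t$ are Lipschitz functions applied row by row, and $\av{\cdot}$ is the average over the rows. The subtracted vector is the Onsager term.

Write $u_i=(u_i^1,\dots,u_i^k)$ for the $i$-th row of the array of iterates. Theorem~1 of \cite{GHN24} states that, in the Gaussian model, $\frac1n\sum_i\delta_{u_i}$ converges in Wasserstein distance to a law $\cN(0,R)$. The matrix $R$ solves the Density Evolution (DE) equations.

\subsubsection*{About the literature}
The limit of the empirical distribution is known to be universal. See \cite{BLM15,CL21,WZF} for symmetric matrices, \cite{GHN25} for non-symmetric matrices with variance and correlation profiles, and \cite{DK26} for rectangular matrices under a fourth moment condition. Discontinuous activation functions are considered, for Gaussian matrices, in \cite{RTA26}.

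Finer descriptions exist as well. Bao, Han and Xu \cite{BHX} and Han \cite{Han25} approximate individual rows for smooth test functions. Closest to our question, Reeves \cite{Ree25} couples the iterates on a GOE matrix with a Gaussian process so that their Euclidean distance is of order one, for Lipschitz and possibly non-separable activations. These three works are quantitative and allow a growing number of iterations, which we do not attempt. Their conclusions do not control arbitrary events. Indeed, in the GOE case the law of the array is singular with respect to the Gaussian law (Remark~\ref{rem:sharp}). We know of no earlier contiguity theorem, or universality theorem in total variation, for AMP.

\subsection*{The law of the whole array}
Fix $k$. Let $P_n$ be the law of $(u_1,\dots,u_n)$, and let $Q_n$ be the law of $n$ independent $\cN(0,R_n)$ vectors, where $R_n$ solves the DE equations at finite $n$. Suppose that the pairs of entries are i.i.d.\ and exchangeable, with a bounded density and a moment of order greater than four. Suppose also that the activations have bounded Gaussian moments and that $R_n$ is non-degenerate. Theorem~\ref{th:main} states the following.
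\begin{itemize}
\item A sequence of events has vanishing probability under $P_n$ if and only if it does under $Q_n$.
\item A vanishing fraction of the rows, fixed in advance or selected by their values, has asymptotically the same law under $P_n$ and $Q_n$ in total variation.
\item Up to a vanishing error in total variation, $P_n$ depends only on the first three moments of the entries.
\end{itemize}
No continuity of the activations is needed. When the third moments vanish, Theorem~\ref{th:LR} gives the likelihood ratio explicitly.

\subsubsection*{A local limit theorem in place of conditioning}
The recursion is triangular, so the density of the iterates is the density of a non-adaptive linear image of $A$, evaluated at a suitable point. We write it as a Fourier integral in dimension $nk$ and compute this integral up to a factor $1+o(1)$.

Several ingredients come from elsewhere. The integral is the Martin--Siggia--Rose generating functional \cite{MSR73}, used for Lotka--Volterra systems by Galla \cite{Gal18}. McKay and Wormald \cite{MW90} evaluated integrals of this size for degree sequences of graphs, which are the analogue of our first iterate. Applying the Brascamp--Lieb inequality to characteristic functions is an idea of Ball \cite{Bal89}; see also \cite{RV15}. For spin glass dynamics with thermal noise, a density with respect to independent particles is supplied by Girsanov's formula \cite{BG95,DLZ21}; there is no such noise here. For ordinary mean-field systems, limits of likelihood ratios appear in \cite{ST85}, and chaos for $o(n)$ particles in \cite{BZ99}.

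\subsection*{Application to theoretical ecology}
Counting surviving species involves a discontinuous test function, and extinction thresholds make the dynamics itself discontinuous. Our results allow both. For a discrete-time Lotka--Volterra system over a fixed horizon, we show that any $o(n)$ species evolve asymptotically independently, and we locate the number of survivors within $O(\sqrt n)$.

\subsection*{Outline of the article}
Section~\ref{sec:AMP} contains the assumptions and the results on AMP, and Section~\ref{sec:eco} the ecological application. They are proved in Sections~\ref{sec:proofs} and~\ref{sec:proofs-eco} respectively. The main technical step is Proposition~\ref{prop:UI}.

\subsection*{Main notations and definitions}
We write $[n]=\{1,\dots,n\}$. For a family $(x_i)_{i\in[n]}$ of numbers, vectors or matrices, $\av x=\frac1n\sum_ix_i$. The Euclidean and Frobenius norms are denoted by $|\cdot|$. The product $x\cdot y=\sum_ax_ay_a$ is bilinear, also for complex vectors. Bold letters denote vectors of $\RR^n$, and superscripts $t,a$ are time indices. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

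\section{AMP for elliptic matrices in total variation}\label{sec:AMP}

\subsection{Background}
The total variation distance is $\dTV(P,Q)=\sup_E|P(E)-Q(E)|$. A sequence of laws $(P_n)$ is \emph{contiguous} with respect to $(Q_n)$ if $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$. In that case, a sequence of statistics that is $o_P(1)$, or $O_P(1)$, under $Q_n$ is also so under $P_n$. Contiguity holds in particular when the relative entropy of $P_n$ with respect to $Q_n$ is bounded.

\subsection{Assumptions}
Fix $k\ge1$. For $i\in[n]$, $t\le k$ and $a<t$, let $f_{t,i}$ and $d_{ta,i}$ be deterministic Borel functions from $\RR^{t-1}$ to $\RR$. They may depend on $n$, and the $f_{1,i}$ are constants. We consider the iteration
\begin{equation}\label{eq:AMP}
\bs u^t=A\bs q^t-\rho\sum_{a<t}b_{ta}\,\bs q^a,\qquad
q_i^t=f_{t,i}(u_i^1,\dots,u_i^{t-1}),\qquad
b_{ta}=\frac1n\sum_{i=1}^nd_{ta,i}(u_i^1,\dots,u_i^{t-1}).
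\end{equation}
In row notation, $q_i=f_i(u_i)\in\RR^k$ and $b=\av{d(u)}$, where $d_i(u_i)$ and $b$ are strictly lower triangular $k\times k$ matrices.

The DE equations are
\begin{equation}\label{eq:DE}
R_n=\frac1n\sum_{i=1}^n\EE\,f_i(Z)f_i(Z)^\top,\qquad Z\sim\cN(0,R_n).
\end{equation}
They define $R_n$ recursively, since the $t\times t$ corner of the right-hand side involves only $Z^1,\dots,Z^{t-1}$. We denote by $P_n$ the law of $u=(u_1,\dots,u_n)$, and we set $Q_n=\cN(0,R_n)^{\otimes n}$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $A=X/\sqrt n$. The pairs $(X_{ij},X_{ji})$, $i<j$, are independent copies of a fixed centered vector $\xi=(\xi_1,\xi_2)$ with unit variances and correlation $\rho$. This vector has the same law as $(\xi_2,\xi_1)$ and has a bounded density on $\RR^2$. The $X_{ii}$ are i.i.d.\ with a fixed centered law (possibly $\delta_0$) and are independent of the pairs. All entries have a finite moment of some order $p>4$.
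\item\label{A2} For every $\ell\ge1$, $\ \sup_n\frac1n\sum_i\EE\big(|f_i(Z)|^\ell+|d_i(Z)|^\ell\big)<\infty$.
\item\label{A3} The smallest eigenvalue of $R_n$ is bounded away from zero.
\item\label{A4} $\frac1n\sum_i\EE\,f_i(Z)Z^\top=\big(\frac1n\sum_i\EE\,d_i(Z)\big)R_n$.
\end{enumerate}

\begin{remark}
Assumption~\ref{A1} forces $|\rho|<1$, and the Gaussian model satisfies it for all such $\rho$. Assumption~\ref{A4} says that the Onsager coefficients have the right mean. For Lipschitz $f_i$ it holds with $d_i$ the Jacobian of $f_i$, by Gaussian integration by parts. In general it holds with $d_i$ constant, equal to $\av{\EE f(Z)Z^\top}R_n^{-1}$. This matrix is strictly lower triangular, because $f_{t,i}(Z)$ depends only on $Z^1,\dots,Z^{t-1}$.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{th:main}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=(\roman*)]
\item The sequences $(P_n)$ and $(Q_n)$ are mutually contiguous.
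\item Let $D_1,\dots,D_n\subset\RR^k$ be Borel sets, depending on $n$, such that $\frac1n\sum_i\PP(Z\in D_i)\to0$. Put $Y_i=u_i$ if $u_i\in D_i$, and $Y_i=*$ otherwise. The total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $P_n$ and under $Q_n$ tends to zero.
\item Let $P_n'$ be the law of the same iteration on another matrix satisfying \ref{A1}, built from a vector $\xi'$. If $\xi$ and $\xi'$ have the same joint moments up to order three, then $\dTV(P_n,P_n')\to0$.
\end{enumerate}
\end{theorem}

To state the likelihood ratio, write $R_n=KK^\top$ with $K$ lower triangular, and set
\begin{equation}\label{eq:white}
\tilde u_i=K^{-1}u_i,\qquad\tilde q_i=K^{-1}q_i,\qquad\tilde b=K^{-1}bK.
\end{equation}
For a $k\times k$ matrix $N$, let $N_\pm=(N\pm N^\top)/2$ and
\[
e_\rho(N)=(1+\rho)^{-k(k+1)/4}(1-\rho)^{-k(k-1)/4}
\exp\Big(\frac{\rho|N_+|^2}{2(1+\rho)}-\frac{\rho|N_-|^2}{2(1-\rho)}\Big).
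\]
This is the density of a $k\times k$ Gaussian elliptic matrix with respect to a matrix with independent $\cN(0,1)$ entries.

\begin{theorem}\label{th:LR}
Assume \ref{A1}--\ref{A4}, and suppose that the third joint moments of $\xi$ vanish. Put
\[
G=\sqrt n\,(\av{\tilde q\tilde q^\top}-I),\qquad
G'=\sqrt n\,(\av{\tilde u\tilde u^\top}-I),\qquad
N_0=\sqrt n\,(\av{\tilde q\tilde u^\top}-\tilde b).
\]
Under $Q_n$, the density of the absolutely continuous part of $P_n$ satisfies
\[
\frac{dP_n}{dQ_n}=\exp\Big(\frac12\tr GG'-\frac14|G|^2\Big)\,e_\rho(N_0-\tilde bG)+o_P(1).
\]
\end{theorem}

The next result includes the endpoints $\rho=\pm1$ of the Gaussian model.

\begin{theorem}\label{th:end}
Let $A$ be Gaussian elliptic with $\rho\in[-1,1]$, and assume \ref{A2}--\ref{A4}. There is $c_*>0$ with the following property. For deterministic sets $I_n\subset[n]$ with $|I_n|\le c_*n$, the law of $(u_i)_{i\in I_n}$ is contiguous with respect to $\cN(0,R_n)^{\otimes I_n}$. If $|I_n|=o(n)$, the total variation distance between these two laws tends to zero.
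\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:main}, the following statements hold. The first two also hold under the assumptions of Theorem~\ref{th:end}.
\begin{enumerate}[label=(\alph*)]
\item For Borel functions $\varphi_i$, depending on $n$, such that $\av{\EE\varphi(Z)^2}$ is bounded,
\[
\frac1n\sum_i\big(\varphi_i(u_i)-\EE\varphi_i(Z)\big)=O_P(n^{-1/2}).
\]
\item If $m_n=o(n)$, then $\max_{|I|\le m_n}\dTV\big(\mathcal L((u_i)_{i\in I}),\cN(0,R_n)^{\otimes I}\big)\to0$.
\item For each $t\le k$, the law of $\max_iu_i^t/\sqrt{(R_n)_{tt}}$ is at vanishing total variation distance from that of the maximum of $n$ independent $\cN(0,1)$ variables. In particular, it has Gumbel fluctuations.
\end{enumerate}
\end{corollary}

These results are proved in Section~\ref{sec:proofs}.

\begin{remark}[Comparison with \cite{GHN24}]
Conditionally on $(\bs u^0,B)$, the recursion \eqref{eq:GHN} has the form \eqref{eq:AMP}, with $f_{t,i}=h_{t-1}(u_i^{t-1},B_i)$ and $d_{t,t-1,i}=\partial_1h_{t-1}(u_i^{t-1},B_i)$. Suppose that the assumptions of \cite[Theorem 1]{GHN24} hold for every Wasserstein order, and that the limiting covariance $R$ is positive definite. Then $R_n\to R$, and \ref{A2}--\ref{A4} hold for large $n$. Corollary~\ref{cor}(a) gives back the limit in that theorem. We obtain it in probability, whereas \cite{GHN24} states complete convergence and requires fewer moments of the parameters.
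\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
\leavevmode
\begin{itemize}
\item \emph{Contiguity fails if $|\rho|=1$ and $k\ge2$.} In the Gaussian model we then have $A^\top=\rho A$, so $\bs q^1\cdot\bs u^2+\rho b_{21}|\bs q^1|^2=\rho\,\bs u^1\cdot\bs q^2$. Given $\bs u^1$, this confines $\bs u^2$ to a hyperplane, and $P_n$ is singular with respect to $Q_n$. The two laws are also singular when the entries are discrete.
\item \emph{The range $o(n)$ is optimal if $\rho\ne0$.} Normalize so that $\av{(q^1)^2}=1$. Let $I$ consist of the $\lceil\epsilon n\rceil$ indices with the largest $|q_i^1|$, and put $v_n=\frac1n\sum_{i\in I}(q_i^1)^2\ge\epsilon$. The statistic $n^{-1/2}\sum_{i\in I}q_i^1u_i^1$ is asymptotically normal with variance $v_n+\rho v_n^2$ under $P_n$, and normal with variance $v_n$ under $Q_n$.
\item \emph{Third moments matter.} Take $k=1$, $\bs q^1=\bs1$, and i.i.d.\ entries with third moment $m_3\ne0$. The proof below shows that $dP_n/dQ_n$ converges in law to $\exp(m_3U/6-m_3^2/12)$ with $U\sim\cN(0,6)$. For Gaussian entries, $P_n=Q_n$.
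\item \emph{The exponent four cannot be lowered.} Take $\bs q^1=\bs1$ and i.i.d.\ symmetric entries with $\PP(|X_{12}|>x)\asymp x^{-p}$, where $2<p<4$. For small $\epsilon>0$, L\'evy's inequality gives $n\PP(|u_1^1|>n^\epsilon)\to\infty$. Hence $\max_i|u_i^1|>n^\epsilon$ with high probability, and contiguity fails.
\end{itemize}
\end{remark}

\section{Application to theoretical ecology: Lotka--Volterra dynamics with extinctions}\label{sec:eco}

\subsection{The model}
Fix a time step $\tau>0$, an interaction parameter $\kappa>0$ and an extinction threshold $\vartheta\ge0$. Put $\Theta(x)=x\bs1_{\{x>\vartheta\}}$. The abundances evolve according to
\begin{equation}\label{eq:LV}
x_i^{t+1}=\Theta\Big(x_i^t\Big[1+\tau\Big(r_i-x_i^t+\frac{(A\bs x^t)_i}{\kappa}\Big)\Big]\Big),\qquad t=1,\dots,k.
\end{equation}
This is the Euler scheme for the system studied in \cite{GHN24}, in which a species is removed once it falls to the threshold or below. The pairs $(x_i^1,r_i)$ are deterministic and lie in a fixed compact subset of $(0,\infty)\times\RR$.

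Define independent trajectories $\bar x_i$, with the same initial values, by replacing $(A\bs x^t)_i$ in \eqref{eq:LV} with
\[
Z_i^t+\rho\sum_{a<t}J_{ta}\,\bar x_i^a .
\]
Here the $Z_i$ are i.i.d.\ $\cN(0,R_n)$ and $J$ is strictly lower triangular. The two matrices are determined recursively by
\[
(R_n)_{ta}=\av{\EE\,\bar x^t\bar x^a},\qquad (JR_n)_{ta}=\av{\EE\,\bar x^tZ^a}\qquad(t,a\le k).
\]

\subsection{Propagation of chaos}

\begin{theorem}\label{th:LV}
Assume \ref{A1}, and fix $k$. The laws of $(x_i^t)_{i\le n,\,t\le k+1}$ and $(\bar x_i^t)_{i\le n,\,t\le k+1}$ are mutually contiguous. For any deterministic set of $o(n)$ species, the total variation distance between the two laws of their trajectories tends to zero. Moreover, for $t\le k+1$,
\[
\#\{i:x_i^t>0\}=\sum_i\PP(\bar x_i^t>0)+O_P(\sqrt n).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofs-eco}. There is no condition on $\kappa$, and the growth rates need not be exchangeable. The theorem concerns a fixed horizon and makes no claim about the equilibrium.

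\section{Proofs of Theorems \ref{th:main}--\ref{th:end} and Corollary \ref{cor}}\label{sec:proofs}

We write the likelihood ratio as an integral (Section~\ref{s:formula}), expand the integrand (Section~\ref{s:expand}), and prove that it is uniformly integrable (Section~\ref{s:UI}). We then check that the limit has mean one (Section~\ref{s:mean}) and conclude.

\subsection{Notations and some preparation}\label{s:formula}
The change of variables \eqref{eq:white} is lower triangular, bounded, and has a bounded inverse. It therefore preserves the form of \eqref{eq:AMP} and Assumptions \ref{A2}--\ref{A4}. We assume from now on that $R_n=I$. Under $Q_n$,
\begin{equation}\label{eq:means}
\EE\av{qq^\top}=I,\qquad\EE\av{qu^\top}=\EE b.
\end{equation}

We may assume that $p\le5$. Fix $\beta\in(2/p,1/2)$ and $\varepsilon>0$ with $\beta+2\varepsilon<1/2$, so that $\varepsilon<1/20$. Put $T=n^\beta$. Let $\Omega_n$ be the event that all pairs and all diagonal entries of $X$ have norm at most $T$. Then $\PP(\Omega_n^c)\le Cn^2T^{-p}\to0$. Let $L_n$ be the density, with respect to $Q_n$, of the absolutely continuous part of the measure $\PP(\Omega_n,\,u\in\cdot)$. Thus $L_nQ_n\le P_n$.

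For complex arguments, define
\[
M(w)=\EE\big[e^{w\cdot\xi}\bs1_{\{|\xi|\le T\}}\big],\qquad
M_0(w)=\EE\big[e^{wX_{11}}\bs1_{\{|X_{11}|\le T\}}\big].
\]
For $u,s\in(\RR^k)^n$, put $z_i=u_i+\ii s_i$ and $w_{ij}=z_i\cdot q_j/\sqrt n$, where $q_j=f_j(u_j)$. Define
\begin{equation}\label{eq:F}
F_n(u,s)=\prod_{i<j}M(w_{ij},w_{ji})\prod_iM_0(w_{ii})\,
\exp\Big(-\frac12\sum_iz_i\cdot z_i-\rho\sum_iz_i\cdot bq_i\Big).
\end{equation}
We give $s$ the standard Gaussian law $\gamma$, independently of $u$, and write $\EE_s$ for integration over $s$.

\begin{lemma}\label{lem:formula}
Let $\mathcal U_n$ be the set of $u$ such that $(q_j)_{j\ne i}$ spans $\RR^k$ for every $i$, and such that $s\mapsto\prod_{i<j}M(w_{ij},w_{ji})$ is Lebesgue integrable. Then $L_n(u)=\EE_sF_n(u,s)$ for almost every $u\in\mathcal U_n$.
\end{lemma}

\begin{proof}
We start with a general fact. Let a vector $x$ have a Schwartz density $g$, and let $y^t=\mathsf T_t(y^1,\dots,y^{t-1})x$, where the $\mathsf T_t$ are Borel matrix-valued maps. Let $\mathsf T_{\le t}$ be the matrix obtained by stacking $\mathsf T_1,\dots,\mathsf T_t$. On the set where $\mathsf T_{\le t}$ is onto, the law of $(y^{\le t},x)$ is
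\[
dy^{\le t}\ \det(\mathsf T_{\le t}\mathsf T_{\le t}^\top)^{-1/2}\,g(x)\,\lambda(dx),
\]
where $\lambda$ is Lebesgue measure on the affine space $\{\mathsf T_{\le t}x=y^{\le t}\}$. This follows by induction from Fubini's theorem on that space, on which $\mathsf T_{t+1}$ is constant. Hence the density of $y^{\le k}$ at a point $y$ is the continuous density of $\mathsf Tx$ at $y$, with the matrix $\mathsf T$ frozen at the value $\mathsf T_{\le k}(y)$.

Now condition on the diagonal of $A$. Let $x$ be the vector of off-diagonal entries of $X$, and let $g$ be its truncated density, convolved with a Gaussian of variance $\epsilon^2$. The off-diagonal part of $A$ maps $\bs q^t$ to $\bs u^t$ plus a function of $\bs u^1,\dots,\bs u^{t-1}$. Such a triangular change of variables preserves Lebesgue measure. The spanning condition says that the frozen linear map is onto. So the density of the iterates at $u\in\mathcal U_n$ is the density of $(\sum_jA_{ij}q_j)_i$, with $q$ frozen, at the point $(u_i+\rho bq_i)_i$. By Fourier--Laplace inversion along $z=u+\ii s$, it equals
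\[
(2\pi)^{-nk}\int\prod_{i<j}M(w_{ij},w_{ji})\,
\exp\Big(\frac{\epsilon^2}2\sum_{i\ne j}w_{ij}^2+\sum_iw_{ii}X_{ii}-\sum_iz_i\cdot(u_i+\rho bq_i)\Big)\,ds .
\]
As $\epsilon\to0$, the density $g$ converges in $L^1$, so the law of the iterates converges in total variation. The integral converges at each $u\in\mathcal U_n$ by dominated convergence. The formula thus holds almost everywhere on $\mathcal U_n$ with $\epsilon=0$. It remains to average over the truncated diagonal, and to use
\[
-z_i\cdot u_i=-\tfrac12z_i\cdot z_i-\tfrac12|u_i|^2-\tfrac12|s_i|^2.\qedhere
\]
\end{proof}

\subsection{Expansion of the integrand}\label{s:expand}
In Sections \ref{s:expand}--\ref{s:mean}, $u$ has law $Q_n$.

\subsubsection*{Fresh monomials}
A monomial in the row variables $z^1,\dots,z^k,q^1,\dots,q^k$ is called \emph{$t$-fresh} if it contains $z^t$ and no variable with a time index larger than $t$. The variable $z^t$ has a rotation invariant law in $\mathbb C$. It is independent of $(u^a,s^a)_{a<t}$, and these determine all the other factors. Consequently,
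\begin{equation}\label{eq:fresh}
\text{a $t$-fresh monomial has conditional mean zero given }(u^a,s^a)_{a<t}.
\end{equation}

\subsubsection*{Fluctuations}
For a row function $m$, put $\Xi[m]=\sqrt n\,(\av m-\EE\av m)$. Let $\Xi_n$ be the vector of the $\Xi[m]$, where $m$ ranges over the monomials of degree at most three and the entries of $d$. Write
\[
\Xi_n=U_n+V_n,\qquad U_n=\EE_s\Xi_n .
\]
The vector $U_n$ is real and depends only on $u$.

It suffices to prove Theorems~\ref{th:main} and~\ref{th:LR} along a further subsequence of any given subsequence. By \ref{A2}, we may therefore assume that the means $\EE\av m$ converge, as well as the covariance matrices of $U_n$ and of $(\Re V_n,\Im V_n)$. By Lyapunov's theorem, $U_n$ converges in law to a centered Gaussian vector $U$.

Given $u$, the vector $V_n$ is a sum of independent centered terms. Its conditional covariance is a row average of polynomials in $(u_i,q_i)$, so it converges in probability to a constant. The conditional Lyapunov condition holds in the same way. Hence the conditional law of $V_n$ converges in probability to the law of a centered complex Gaussian vector $V$. We take $V$ independent of $U$.

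The coordinates of $V$ corresponding to $qq^\top$ and to $d$ vanish. Those corresponding to $qz^\top$ form a matrix $\ii S$, where $S$ is the limit in law of $n^{-1/2}\sum_iq_is_i^\top$. By \eqref{eq:means}, $S$ has independent $\cN(0,1)$ entries.

\begin{lemma}\label{lem:expand}
We have $F_n=\exp(H(\Xi_n)+o_P(1))$, where
\[
H(\Xi)=\frac12\tr\big(\Xi[zz^\top]\,\Xi[qq^\top]\big)+\frac\rho2\tr N^2+\Lambda(\Xi),\qquad N=\Xi[qz^\top]-\Xi[d].
\]
Here $\Lambda$ is a real linear form in the fluctuations of fresh monomials. It depends on the law of the entries only through the third moments of $\xi$, and it vanishes when these do.
\end{lemma}

\begin{proof}
Let $|w|\le1/T$. Expand $e^{w\cdot\xi}$ to order four on $\{|\xi|\le T\}$. The remainder is at most $C|w|^p|\xi|^p$. Removing the truncation from the polynomial terms costs $O(T^{-p})$. Taking logarithms gives
\[
\log M(w)=\sum_{\ell=2}^4\frac{\mathsf k_\ell(w)}{\ell!}+O(T^{-p}),
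\]
where $\mathsf k_\ell(w)$ is the $\ell$-th cumulant of $w\cdot\xi$. It is a symmetric homogeneous polynomial in $(w_1,w_2)$. The function $M_0$ has a similar expansion.

By \ref{A2}, with high probability all the $|z_i|$ and $|q_i|$ are at most $n^\varepsilon$. The expansions then apply to every factor in \eqref{eq:F}, and the errors sum to $O(n^2T^{-p})=o(1)$.

Replace $\sum_{i<j}$ by $\frac12\sum_{i,j}$. The diagonal terms, including those coming from $M_0$, contribute a multiple of $\sum_iw_{ii}^2=\av{(z\cdot q)^2}$, up to $o_P(1)$. This average is $o_P(1)$, because $(z\cdot q)^2$ is a sum of fresh monomials.

Since $\mathsf k_2(w)=w_1^2+w_2^2+2\rho w_1w_2$, the terms of order two equal
\[
\frac n2\tr\big(\av{zz^\top}\av{qq^\top}\big)+\frac{\rho n}2\tr\big(\av{qz^\top}^2\big).
\]
Add the exponent in \eqref{eq:F}, which is $-\frac n2\tr\av{zz^\top}-\rho n\tr(b\av{qz^\top})$. As $\tr b^2=0$, the sum is
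\[
\frac n2\tr\big(\av{zz^\top}(\av{qq^\top}-I)\big)+\frac{\rho n}2\tr\big((\av{qz^\top}-b)^2\big).
\]
By \eqref{eq:means} and \eqref{eq:fresh}, these are the first two terms of $H$.

The terms of order $\ell\in\{3,4\}$ are linear combinations of products
\[
n^{2-\ell/2}\,\av{z^{a_1}\cdots z^{a_j}q^{a_{j+1}}\cdots q^{a_\ell}}\,
\av{q^{a_1}\cdots q^{a_j}z^{a_{j+1}}\cdots z^{a_\ell}} .
\]
The largest time index is carried by $z$ in at least one of the two monomials. That monomial $m$ is fresh, so $\av m=\Xi[m]/\sqrt n$. The other average converges in probability to a real constant. For $\ell=4$ the product is $o_P(1)$. For $\ell=3$ it is a constant multiple of $\Xi[m]$, up to $o_P(1)$. These terms define $\Lambda$.
\end{proof}

We can therefore choose sets $\mathcal T_n$ with $Q_n(\mathcal T_n)\to1$ such that, along every sequence of points $u\in\mathcal T_n$:
\begin{enumerate}[label=(T\arabic*)]
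\item\label{T1} $\max_i(|u_i|+|q_i|)\le n^\varepsilon$ and $\av{|u|^4+|q|^4}\le C$;
\item\label{T2} under $\gamma$, $V_n\to V$ in law and $F_ne^{-H(\Xi_n)}\to1$ in probability.
\end{enumerate}

\subsection{Uniform integrability}\label{s:UI}
We use Ball's geometric form of the Brascamp--Lieb inequality \cite{Bal89}. Let $e_\alpha$ be unit vectors of a Euclidean space, and let $c_\alpha>0$ satisfy $\sum_\alpha c_\alpha e_\alpha e_\alpha^\top=I$. Then, for non-negative integrable functions $g_\alpha$ on $\RR$,
\begin{equation}\label{eq:BL}
\int\prod_\alpha g_\alpha(e_\alpha\cdot\sigma)^{c_\alpha}\,d\sigma\le\prod_\alpha\Big(\int g_\alpha\Big)^{c_\alpha}.
\end{equation}

\begin{proposition}\label{prop:UI}
Consider a sequence of points $u\in\mathcal T_n$ along which $U_n$ is bounded. For $n$ large, $u\in\mathcal U_n$, and the functions $F_n(u,\cdot)$ are uniformly integrable under $\gamma$.
\end{proposition}

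\begin{proof}
Since $U_n$ is bounded, $\av{qq^\top}=I+O(n^{-1/2})$. Together with \ref{T1}, this gives $\frac1n\sum_{j\ne i}q_jq_j^\top\succeq I/2$ for every $i$. In particular, the spanning condition holds.

\smallskip
\emph{Step 1: tilted laws.}
For a pair $e=\{i<j\}$, write $(w_{ij},w_{ji})=\theta_e+\ii\zeta_e$. The vector $\theta_e$ does not depend on $s$, and $|\theta_e|\le1/T$. Let $\mu_e$ be the law of $\xi$ reweighted by $e^{\theta_e\cdot\xi}\bs1_{\{|\xi|\le T\}}$ and normalized. The laws $\mu_e$ have uniformly bounded densities and fourth moments. Since $T^{2-p}\le1/n$, their covariance matrices satisfy
\begin{equation}\label{eq:Ce}
C_e=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}+O\big(|\theta_e|+n^{-1}\big).
\end{equation}
Let $\chi_e$ be the modulus of the characteristic function of $\mu_e$, after standardization by $C_e^{-1/2}$. With $y_e=C_e^{1/2}\zeta_e$, we have
\[
|M(\theta_e+\ii\zeta_e)|=M(\theta_e)\,\chi_e(y_e).
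\]
Uniformly in $e$ and $n$, the function $\chi=\chi_e$ satisfies
\begin{gather}
1-|y|^2\le\chi(y)^2\le\exp\big(-|y|^2+2C_0|y|^4\big),\label{eq:chi1}\\
-\log\chi(y)\ge\min\big(\tfrac25|y|^2,c_0\big),\label{eq:chi2}\\
\int\chi_1^2+\int\chi_2^2\le C,\quad\text{where }\chi_1(x)=\sup_{x'}\chi(x,x'),\quad\chi_2(x)=\sup_{x'}\chi(x',x).\label{eq:chi3}
\end{gather}
For \eqref{eq:chi1}, write $\chi(y)^2=\EE\cos(y\cdot(\eta-\eta'))$, where $\eta,\eta'$ are independent standardized samples, and expand the cosine.

This gives \eqref{eq:chi2} on a small ball. Outside that ball, write $\chi(y)=\EE\cos(y\cdot\eta+\phi)$ for a suitable phase $\phi$. At least half of the mass of $\eta$ lies in the disc of radius $2$. The part of this disc where the cosine exceeds $1-c$ has an area that tends to zero with $c$, uniformly in $y$ and $\phi$. As the density is bounded, \eqref{eq:chi2} follows.

For \eqref{eq:chi3}, let $g$ be the density of $\eta$ and $g_2$ its second marginal. Minkowski's inequality and Plancherel's theorem in the first variable give
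\[
\|\chi_1\|_{L^2}\le\sqrt{2\pi}\int\|g(\cdot,x)\|_{L^2}\,dx\le\sqrt{2\pi\|g\|_\infty}\int\sqrt{g_2(x)}\,dx .
\]
The last integral is bounded, by the Cauchy--Schwarz inequality with weight $1+x^2$. The same argument applies to $\chi_2$.

\smallskip
\emph{Step 2: the quadratic part.}
Define the symmetric $nk\times nk$ matrix $\Sigma$ by $s\cdot\Sigma s=\sum_e|y_e|^2$. Since $|\rho|<1$, we have $C_e\succeq cI$, and therefore $\Sigma\succeq cI$.

The off-diagonal block $(i,j)$ of $\Sigma$ has norm at most $C|q_i||q_j|/n$. The $i$-th diagonal block is $\frac1n\sum_{j\ne i}c_{ij}q_jq_j^\top$, where $c_{ij}$ is a diagonal entry of $C_{\{i,j\}}$. Since $|\theta_{\{i,j\}}|\le(|u_i||q_j|+|u_j||q_i|)/\sqrt n$, \eqref{eq:Ce} and \ref{T1} show that this block differs from $I$ by at most $C(1+|u_i|+|q_i|)/\sqrt n$. Summing the squares, we get $|\Sigma-I|\le C$.

Let $\nu=\cN(0,\Sigma^{-1})$. By these two bounds, the relative entropies between $\nu$ and $\gamma$ are bounded in both directions. So $\nu$ and $\gamma$ are mutually contiguous. From \eqref{eq:F},
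\begin{equation}\label{eq:factor}
|F_n(u,s)|=a_n\,\frac{d\nu}{d\gamma}(s)\,\Delta(s)\,\Pi(s),\qquad
\Pi=\prod_e\chi_e(y_e)e^{|y_e|^2/2},\qquad
\Delta=\prod_i\frac{|M_0(w_{ii})|}{M_0(\Re w_{ii})}\le1,
\end{equation}
where $a_n$ does not depend on $s$.

We claim that $a_n$ is bounded. Under $\gamma$, the sums $\sum_e|y_e|^4$ and $\sum_i(\Im w_{ii})^2$ have bounded means, and their largest terms tend to zero in probability. By the lower bound in \eqref{eq:chi1}, and its analogue for the tilted diagonal entries, $\Pi$ and $\Delta$ are bounded away from zero in probability. So is $d\nu/d\gamma$, by contiguity. On the other hand, $|F_n|$ is bounded in probability by \ref{T2}. This proves the claim.

\smallskip
\emph{Step 3: a product majorant.}
Fix $\delta>0$ with $\delta^2\le\min(c_0,1/20)$ and $(2C_0+1)\delta^2\le1/4$. For $j=1,2$, put
\[
\Gamma_j(x)=\begin{cases}\exp\big(-x^2/2+(2C_0+1)x^4\big)&\text{if }|x|\le\delta,\\ \chi_j(x)^{1/8}&\text{if }|x|>\delta.\end{cases}
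\]
We claim that
\begin{equation}\label{eq:major}
\chi(x_1,x_2)\,\exp\big(x_1^4\wedge\delta^4+x_2^4\wedge\delta^4\big)\le\Gamma_1(x_1)\Gamma_2(x_2).
\end{equation}
If $|x_1|,|x_2|\le\delta$, this follows from \eqref{eq:chi1}. In the other cases, split $\chi=\chi^{3/4}\chi^{1/4}$ and use $\chi^{1/4}\le\chi_1(x_1)^{1/8}\chi_2(x_2)^{1/8}$, where $\chi_j\le1$. If $|x_1|\le\delta<|x_2|$, then \eqref{eq:chi2} gives
\[
-\tfrac34\log\chi\ge\tfrac3{10}(x_1^2+\delta^2)\ge\tfrac12x_1^2+2\delta^4 .
\]
The case $|x_2|\le\delta<|x_1|$ is symmetric. If both exceed $\delta$, then $-\frac34\log\chi\ge\frac35\delta^2\ge2\delta^4$. This proves \eqref{eq:major}.

For $|x|>\delta$ we have $\chi_j(x)\le e^{-2\delta^2/5}$. Hence, by \eqref{eq:chi3}, for small $v>0$,
\begin{equation}\label{eq:1d}
\begin{split}
\int\Gamma_j(\sqrt v\,x)^{1/v}dx
&\le\int_{|x|\le\delta/\sqrt v}e^{-x^2/2+(2C_0+1)vx^4}dx+\frac C{\sqrt v}\,e^{-\frac25\delta^2(\frac1{8v}-2)}\\
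&\le\sqrt{2\pi}\,(1+Cv).
\end{split}
\end{equation}
In the last step we used $e^h\le1+he^h$ with $h=(2C_0+1)vx^4\le x^2/4$.

\smallskip
\emph{Step 4: the Brascamp--Lieb inequality.}
Index by $\alpha$ the two coordinates of all the vectors $y_e$, and put $\sigma=\Sigma^{1/2}s$. Then $y_\alpha=v_\alpha\cdot\sigma$ for some vectors $v_\alpha$, and $\sum_\alpha v_\alpha v_\alpha^\top=I$ by the definition of $\Sigma$. Discard those that vanish, and put $c_\alpha=|v_\alpha|^2$. If $\alpha$ belongs to the pair $\{i,j\}$, then $c_\alpha\le C(|q_i|^2+|q_j|^2)/n$. Therefore
\[
\sum_\alpha c_\alpha=nk,\qquad\max_\alpha c_\alpha\to0,\qquad\sum_\alpha c_\alpha^2\le C .
\]
Let $W=\sum_\alpha(y_\alpha^4\wedge\delta^4)$. Apply \eqref{eq:BL} with $e_\alpha=v_\alpha/|v_\alpha|$ and $g_\alpha(x)=\Gamma_\alpha(\sqrt{c_\alpha}\,x)^{1/c_\alpha}$. By \eqref{eq:major} and \eqref{eq:1d},
\begin{equation}\label{eq:key}
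\int\Pi e^W\,d\nu\le(2\pi)^{-nk/2}\int\prod_\alpha\Gamma_\alpha(v_\alpha\cdot\sigma)\,d\sigma\le\prod_\alpha(1+Cc_\alpha)^{c_\alpha}\le C .
\end{equation}
In particular, $\prod_e\chi_e(y_e)$ is Lebesgue integrable, so $u\in\mathcal U_n$.

\smallskip
\emph{Step 5: conclusion.}
Suppose that $|s_i|\ge n^{1/3}$ for some $i$. By the Paley--Zygmund inequality, at least $cn$ indices $j\ne i$ satisfy $|s_i\cdot q_j|\ge|s_i|/2$. Each of them gives a coordinate with $|y_\alpha|\ge cn^{-1/6}$, so $W\ge cn^{1/3}$.

Fix $\lambda>0$. For $n$ large, on $\{W\le\lambda\}$ we thus have $\max_i|s_i|<n^{1/3}$, and hence $\max_\alpha|y_\alpha|\le Cn^{\varepsilon-1/6}\le\delta$. On this set, $W=\sum_\alpha y_\alpha^4$, and \eqref{eq:chi1} gives $\Pi\le e^{2C_0\lambda}$. By \eqref{eq:factor} and \eqref{eq:key}, for every event $E$,
\[
\int_E|F_n|\,d\gamma\le C\int_E\Pi\,d\nu\le Ce^{2C_0\lambda}\nu(E)+Ce^{-\lambda}.
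\]
Since $\nu$ is contiguous with respect to $\gamma$, this proves uniform integrability.
\end{proof}

\subsection{The limiting likelihood ratio}\label{s:mean}
For real $x$, put
\[
\Psi(x)=\EE\,e^{H(x+V)}.
\]
The function $H(x+V)$ is the sum of $H(x)$, of a linear form in $V$ whose coefficients are affine in $x$, and of $-\frac\rho2\tr S^2$. We have $|\tr S^2|\le|S|^2$ and $|\rho|<1$, so the last term can be absorbed into the Gaussian law of $V$. Thus $\Psi$ is the exponential of a polynomial of degree at most two. In particular, it is continuous and never vanishes.

Let $u\in\mathcal T_n$ be a sequence of points with $U_n\to x$. By \ref{T2} and Proposition~\ref{prop:UI}, $\EE_sF_n\to\Psi(x)$. The same is true along subsequences. Since $U_n$ is tight, Lemma~\ref{lem:formula} yields
\begin{equation}\label{eq:limit}
L_n-\Psi(U_n)\longrightarrow0\quad\text{in $Q_n$-probability}.
\end{equation}
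So $L_n\to\Psi(U)$ in law, and $\Psi(U)>0$ almost surely.

\begin{lemma}\label{lem:one}
$\EE\,\Psi(U)=1$.
\end{lemma}

\begin{proof}
Put $\Xi=U+V$. Let $\Xi^{(t)}$ be the subvector corresponding to the $t$-fresh monomials. Call a coordinate \emph{older than $t$} if its row function depends only on $(u^a,s^a)_{a<t}$.

By \eqref{eq:fresh}, the $t$-fresh coordinates of $(U,V)$ are uncorrelated with the coordinates older than $t$, and hence independent of them. A product of two $t$-fresh monomials is $t$-fresh, so $\EE\,\Xi^{(t)}(\Xi^{(t)})^\top=0$. The centered complex Gaussian vector $\Xi^{(t)}$ therefore has the same law as $e^{\ii\phi}\Xi^{(t)}$ for every real $\phi$.

Write $H=H_1+\dots+H_k$, where $H_t$ collects the terms whose largest time index is $t$. The terms of $H_t$ are:
\begin{itemize}
\item multiples of $\Xi[z^az^t]\,\Xi[q^aq^t]$, with $a\le t$;
\item the products $\rho N_{at}N_{ta}$ with $a<t$, and $\frac\rho2N_{tt}^2$;
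\item constant multiples of coordinates of $\Xi^{(t)}$.
\end{itemize}
For $a\le t$, the coordinates $\Xi[z^az^t]$ and $N_{at}=\Xi[q^az^t]$ are $t$-fresh, and $\Xi[q^aq^t]$ is older than $t$. For $a<t$, $N_{ta}$ is older than $t$. Thus $H_t$ is a polynomial in $\Xi^{(t)}$ without constant term, whose coefficients are older than $t$.

Let $\mathcal G_t$ be generated by the coordinates of $U$ that are older than $t$. Given $\mathcal G_t$, the real part of $H_1+\dots+H_t$ is an affine function of the remaining Gaussian variables, plus
\[
\frac\rho2\big((\Re N_{tt})^2-\tr S_t^2\big).
\]
Here $S_t$ is the $t\times t$ corner of $S$, and $\Re N_{tt}$ is a standard normal variable independent of $S$ and $\mathcal G_t$. Since $|\rho|<1$, the variable $e^{H_1+\dots+H_t}$ is absolutely integrable given $\mathcal G_t$.

We may therefore integrate over $\Xi^{(t)}$ first. Averaging over the rotations $e^{\ii\phi}$ and using the mean value property, we see that $e^{H_t}$ integrates to $1$. With $\Psi_t=\EE[e^{H_1+\dots+H_t}\mid U]$, this gives
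\[
\EE[\Psi_t\mid\mathcal G_t]=\Psi_{t-1},\qquad\Psi_0=1.
\]
Since $\Psi_k=\Psi(U)$ is non-negative, so are all the $\Psi_t$. Tonelli's theorem gives $\EE\Psi_k=\dots=\EE\Psi_0=1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: end of proof}
The variables $L_n$ are non-negative, have mean at most one, and converge in law to a variable of mean one. Hence they are uniformly integrable and $\EE L_n\to1$. In particular,
\begin{equation}\label{eq:mass}
\text{the non-negative measure }P_n-L_nQ_n\text{ has vanishing mass.}
\end{equation}

\emph{(i)} Uniform integrability and \eqref{eq:mass} show that $P_n$ is contiguous with respect to $Q_n$. Conversely, $Q_n(E)\le Q_n(L_n<\epsilon)+P_n(E)/\epsilon$ for every $\epsilon>0$, and $\Psi(U)>0$ almost surely.

\emph{(ii)} Write $U_n=n^{-1/2}\sum_i(\psi_i(u_i)-\EE\psi_i(u_i))$, where $\av{\EE|\psi|^4}\le C$, and put $\pi_i=\PP(Z\in D_i)$. Under $Q_n$, we construct $u'$ row by row, using independent extra randomness.
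\begin{itemize}
\item If $\pi_i>1/2$, let $u_i'$ be an independent copy of $u_i$.
\item If $\pi_i\le1/2$, let $u_i'=u_i$ when $u_i\notin D_i$. Otherwise, draw $u_i'$ from the Gaussian law conditioned on $D_i^c$.
\end{itemize}
Then $u'$ is independent of $Y$. The law of $u_i'$ has density at most $2$ with respect to that of $u_i$, and $\PP(u_i'\ne u_i)\le2\pi_i$. Put $U_n'=n^{-1/2}\sum_i(\psi_i(u_i')-\EE\psi_i(u_i'))$. By the Cauchy--Schwarz inequality,
\[
\EE|U_n-U_n'|^2\le\frac Cn\sum_i\big(\pi_i\,\EE|\psi_i|^4\big)^{1/2}\le C\av\pi^{1/2}\longrightarrow0 .
\]
Let $L_n^\lambda=|\Psi(U_n')|\wedge\lambda$. By \eqref{eq:limit} and uniform integrability, $\limsup_n\EE|L_n-L_n^\lambda|\to0$ as $\lambda\to\infty$. Since $L_n^\lambda$ is independent of $Y$, every event $E$ determined by $Y$ satisfies
\[
|P_n(E)-Q_n(E)|\le2\,\EE|L_n-L_n^\lambda|+o(1),
\]
where the $o(1)$ does not depend on $E$.

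\emph{(iii)} By Lemma~\ref{lem:expand}, the two matrices give the same $H$, and hence the same $\Psi$. By \eqref{eq:limit}, $L_n-L_n'\to0$ in probability. By uniform integrability the convergence holds in $L^1(Q_n)$, and \eqref{eq:mass} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:LR}}
By \eqref{eq:limit} and \eqref{eq:mass}, it suffices to compute $\Psi$ when $\Lambda=0$. The parts of $\Xi[qq^\top]$, $\Xi[zz^\top]$ and $N$ that come from $U_n$ are $G$, $G'$ and $N_0$. We regard them as fixed. Then
\[
H=\tfrac12\tr GG'+\ell+\tfrac\rho2\tr(N_0+\ii S)^2,
\]
where $\ell$ is the Gaussian limit of the normalized sum of the row terms $\ii\,u_i\cdot Gs_i-\frac12(s_i\cdot Gs_i-\tr G)$. With $J=\lim\EE b$, we find
\[
\EE\ell^2=-|G|^2+\tfrac12|G|^2=-\tfrac12|G|^2,\qquad\EE[\ell S]=\ii JG .
\]
Write $\ell=\ii\tr((JG)^\top S)+\ell'$, with $\ell'$ independent of $S$, and complete the square in $S$. This gives
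\[
\Psi=e^{\frac12\tr GG'-\frac14|G|^2}\,\EE\exp\Big(\frac\rho2\tr(N_0-JG+\ii S)^2\Big).
\]
Now $\tr N^2=|N_+|^2-|N_-|^2$ for real $N$. For $g\sim\cN(0,1)$ and $|\lambda|<1$,
\[
\EE\,e^{\lambda(x+\ii g)^2/2}=(1+\lambda)^{-1/2}e^{\lambda x^2/(2(1+\lambda))}.
\]
Apply this with $\lambda=\rho$ to the symmetric coordinates and with $\lambda=-\rho$ to the antisymmetric ones. The expectation above equals $e_\rho(N_0-JG)$. Finally, $b=J+o_P(1)$. \qed

\subsection{Proof of Theorem \ref{th:end}}
As before, $R_n=I$. Fix $t$. Let $\mathsf Q=[\bs q^1,\dots,\bs q^{t-1}]$, $\alpha=(\mathsf Q^\top\mathsf Q)^{-1}\mathsf Q^\top\bs q^t$ and $\bs q^\perp=\bs q^t-\mathsf Q\alpha$. Let $\mathsf P$ and $\mathsf P'$ be the orthogonal projections on the range of $\mathsf Q$ and on $\bs q^\perp$.

We use the elliptic form of Bolthausen's conditioning argument \cite[Sections 4.1--4.3]{GHN24}, which requires only measurability of the activations. It states that, when $\bs q^1,\dots,\bs q^t$ are linearly independent, the law of $A\bs q^t$ given $\bs u^1,\dots,\bs u^{t-1}$ is
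\begin{equation}\label{eq:cond}
\cN\Big(A\mathsf Q\alpha+\rho\,\mathsf Q(\mathsf Q^\top\mathsf Q)^{-1}(A\mathsf Q)^\top\bs q^\perp,\ \frac{|\bs q^\perp|^2}n\,(I-\rho^2\mathsf P+\rho\mathsf P')\Big).
\end{equation}

Put
\[
\omega_t=\frac1n\sum_{i\in I_n}\Big(1+\sum_{a<t}(u_i^a)^2+\sum_{a\le t}(q_i^a)^2\Big).
\]
Under $Q_n$, its mean is at most $C(|I_n|/n)^{1/2}$ and its variance is $O(1/n)$. Choose $c_*$ so that this mean is at most $1/8$ whenever $|I_n|\le c_*n$. We prove the theorem for the first $t$ iterates by induction on $t$.

Fix $\lambda>0$ and $\bar\omega\in(0,1/4]$. Say that step $t$ is \emph{good} if $\omega_t\le\bar\omega$ and if the averages
\[
\av{q^aq^{a'}},\quad\av{q^au^{a''}},\quad b_{aa''}\qquad(a,a'\le t,\ a''<t)
\]
are within $\lambda/\sqrt n$ of their means under $Q_n$. This event depends only on the first $t-1$ iterates, and it implies that the earlier steps are good.

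Split $[n]$ into a bounded number of sets of size at most $c_*n$, and apply the induction hypothesis to each. It follows that, under $P_n$, the averages above are within $O_P(n^{-1/2})$ of their means under $Q_n$. Similarly, $\omega_t$ is within $o_P(1)$ of its mean under $Q_n$. So, for $\lambda$ and $n$ large, step $t$ is good with probability close to one. This holds with $\bar\omega=1/4$, and with any fixed $\bar\omega$ if $|I_n|=o(n)$.

At a good step, $\alpha=O(n^{-1/2})$ and $|\bs q^\perp|^2/n=1+O(n^{-1/2})$. Since $A\bs q^a-\bs u^a$ lies in the range of $\mathsf Q$, \eqref{eq:means} gives
\[
n^{-1}A\bs q^a\cdot\bs q^\perp=n^{-1}\bs u^a\cdot\bs q^\perp=b_{ta}+O(n^{-1/2})\qquad(a<t).
\]
By \eqref{eq:cond}, the conditional mean of $\bs u^t$ is therefore a combination of the $\bs u^a$ and $\bs q^a$, $a<t$, with coefficients $O(n^{-1/2})$. Its restriction to $I_n$ has squared norm $O(\omega_t)$. The restriction of $\mathsf P+\mathsf P'$ to $I_n\times I_n$ has trace at most $2\omega_t\le1/2$. Hence the conditional law of $(u_i^t)_{i\in I_n}$ has relative entropy at most $C_\lambda\bar\omega$ with respect to the standard Gaussian law.

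Modify the process by drawing standard Gaussian vectors from the first bad step onwards. It agrees with the original process up to time $t$ whenever step $t$ is good. By the chain rule and the convexity of relative entropy, its rows in $I_n$ have relative entropy at most $kC_\lambda\bar\omega$ with respect to independent Gaussian rows. Taking $\bar\omega=1/4$ and $\lambda$ large proves contiguity. If $|I_n|=o(n)$, take $\lambda$ large, then $\bar\omega$ small, and apply Pinsker's inequality. \qed

\subsection{Proof of Corollary \ref{cor}}
Statement (a) holds under $Q_n$ by Chebyshev's inequality, and it passes to $P_n$ by contiguity. In the setting of Theorem~\ref{th:end}, apply this argument to a bounded number of blocks of size at most $c_*n$.

For (b), choose a maximizing set $I$. Apply Theorem~\ref{th:end}, or Theorem~\ref{th:main}(ii) with $D_i=\RR^k$ for $i\in I$ and $D_i=\emptyset$ otherwise.

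For (c), apply Theorem~\ref{th:main}(ii) with $D_i=\{x:x^t>((R_n)_{tt}\log n)^{1/2}\}$. With high probability under $Q_n$, and hence under $P_n$, some row falls in this set. The maximum is then a function of $Y$. \qed

\section{Remaining proof of Section \ref{sec:eco}}\label{sec:proofs-eco}

\begin{proof}[Proof of Theorem \ref{th:LV}]
We show by induction on $t$ that the following hold, uniformly in $i$ and $n$.
\begin{enumerate}[label=(\alph*)]
\item The $t\times t$ corner of $R_n$, its inverse, and the first $t$ rows of $J$ are bounded. The variables $\bar x_i^1,\dots,\bar x_i^t$ are bounded by a fixed polynomial in $|(Z_i^1,\dots,Z_i^{t-1})|$.
\item With probability at least $c$, we have $\bar x_i^t\ge c$ and $|(Z_i^1,\dots,Z_i^{t-1})|\le C$.
\end{enumerate}
Both are clear for $t=1$. Assume them at time $t$. Since $|\Theta(x)|\le|x|$, the variable $\bar x_i^{t+1}$ is polynomially bounded. The next rows of $R_n$ and $J$ are therefore bounded.

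On the event in (b), and given $Z_i^1,\dots,Z_i^{t-1}$, the argument of $\Theta$ is Gaussian, with bounded mean and with variance in $[c,C]$. With conditional probability at least $c$ it lies in $[\vartheta+1,\vartheta+2]$, in which case $Z_i^t$ is bounded. This proves (b) at time $t+1$. With conditional probability at least $c$ it is negative. Hence
\[
\EE\,\mathrm{Var}\big(\bar x_i^{t+1}\mid Z_i^1,\dots,Z_i^{t-1}\big)\ge c .
\]
The variables $\bar x_i^1,\dots,\bar x_i^t$ are functions of $Z_i^1,\dots,Z_i^{t-1}$. So the Schur complement
\[
\min_{\lambda\in\RR^t}\Big\langle\EE\Big(\bar x^{t+1}-\sum_{a\le t}\lambda_a\bar x^a\Big)^2\Big\rangle
\]
is at least $c$. This completes (a) at time $t+1$.

Let $f_{t,i}$ be the function that expresses $\bar x_i^t$ in terms of $Z_i^1,\dots,Z_i^{t-1}$, and let $d_i=J$. By (a) and the definitions of $R_n$ and $J$, Assumptions \ref{A2}--\ref{A4} hold. The vectors $\bs u^t=A\bs x^t-\rho\sum_{a<t}J_{ta}\bs x^a$ satisfy \eqref{eq:AMP} with $\bs q^t=\bs x^t$. The trajectory $x_i$ is the same function of $u_i$ as $\bar x_i$ is of $Z_i$. The three assertions now follow from Theorem~\ref{th:main}(i), Corollary~\ref{cor}(b) and Corollary~\ref{cor}(a).
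\end{proof}

\end{document}
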